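# The Number of Leaders Needed for Resilient Consensus Tracking in Robust Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph robustness is the standard design requirement for consensus among agents of which some may misbehave. It does not ensure that a given set of leaders can steer the network to a reference value. This paper asks how many well-chosen leaders a robust network can require under the W-MSR algorithm and an $F$-local adversary. In every $(2F+1)$-robust digraph on $n$ agents, $\lceil n/2\rceil$ leaders suffice even if leaders can be attacked. If the leaders are trusted and the graph is undirected, $\lceil n/3\rceil$ suffice and can be found in polynomial time. Both constants are asymptotically optimal as $F\to\infty$. More generally, over large $r$-robust digraphs with $r\ge 2F+1$, the worst-case fraction of leaders is $F/r$ without trust and $F/(2r-F)$ with trust, up to an additive error $O(r^{-1/3})$.

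## I. Introduction

Local filtering is a widely used defense against misbehaving agents in consensus networks. Under the W-MSR algorithm, each agent discards extreme values before averaging. If the network is $(2F+1)$-robust and each normal agent hears at most $F$ adversaries, the normal agents agree on a value within the range of their initial states [1]. Driving them to an externally specified value requires some agents to act as leaders.

The closest work is that of Usevitch and Panagou [2]. They showed that appointing $F+1$ arbitrary leaders in a robust network can fail, and they gave two sufficient conditions on the leader set. The first, strong $(2F+1)$-robustness, allows leaders to be attacked. The second, trusted leader-follower (TLF) robustness, assumes that leaders are secure. On suitable circulant graphs these conditions are met by $2F+1$ and $F+1$ leaders respectively, so trust saves about half. Later work treats time-varying graphs [3] and gives necessary and sufficient conditions, including for multi-hop relays [4]. These conditions test a given leader set. They do not say how small a working leader set a robust network is guaranteed to contain, and to our knowledge this question has not been studied.

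Some bounds follow from the connection with bootstrap percolation [5], [6]. An $r$-robust digraph with $r\ge 2F+1$ has minimum in-degree at least $r$. The degree bound of [7], [8] therefore supplies a set of at most $(2F+1)n/(r+1)$ untrusted leaders, and random sampling supplies about $Fn/r$ trusted leaders. For $r=2F+1$ and large $F$, these are nearly all and about half of the agents. Lower bounds for percolating sets are known in random regular graphs [9]. As we will see, regular graphs are not the worst case for trusted leaders.

This paper makes three contributions. First, we observe that $\lceil n/2\rceil$ untrusted leaders always suffice when $r\ge 2F+1$, and we refine this to $(F/r+o(1))n$ as $r\to\infty$. Second, and this is the main result, we prove that $\lceil n/3\rceil$ trusted leaders suffice in every undirected $(2F+1)$-robust graph. For every $r$-robust digraph with $r\ge2F+1$ we obtain $(F/(2r-F)+o(1))n$. Finally, we construct undirected graphs that match both fractions up to an additive $O(r^{-1/3})$. The untrusted lower bound applies to every deterministic protocol. Thus, at $r=2F+1$ and for large $F$, trust reduces the worst-case number of leaders by a third, not by half.

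Section II formulates the problem and treats $r\le 2F$. Section III proves the upper bounds, and Section IV the lower bounds. Section V collects the results and gives examples, and Section VI concludes.

## II. Notation and Problem Formulation

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a digraph on $n\ge2$ agents, without loops or repeated edges. Undirected graphs are treated as symmetric digraphs. The set of in-neighbors of $i$ is $\mathcal V_i$. For a set $S$ and a vector $f\in\mathbb R^{\mathcal V}$, write
$$d_i(S)=|\mathcal V_i\cap S|,\qquad d_i(f)=\sum_{j\in\mathcal V_i}f_j .$$
We put $x_+=\max(x,0)$. The parameters $r$ and $F$ are positive integers, and all constants implied by $O(\cdot)$ are absolute.

**Definition 1** ([1], [5]). A nonempty set $T$ is *$r$-reachable* if $d_i(\mathcal V\setminus T)\ge r$ for some $i\in T$. The digraph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable. It is *strongly $r$-robust with respect to $S$* if every nonempty subset of $\mathcal V\setminus S$ is $r$-reachable.

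A set $Z$ is *$k$-closed* if $d_i(Z)<k$ for all $i\notin Z$. The smallest $k$-closed set containing $S$ is denoted $\mathrm{cl}_k(S)$. It is obtained by repeatedly adding an agent that has at least $k$ in-neighbors in the current set. We say that $S$ *$k$-percolates* if $\mathrm{cl}_k(S)=\mathcal V$. A nonempty set fails to be $k$-reachable exactly when its complement is $k$-closed. Hence $S$ $k$-percolates exactly when $\mathcal D$ is strongly $k$-robust with respect to $S$.

**Definition 2** ([2]). A set $\mathcal L$ is a *TLF set* if every nonempty $T\subseteq\mathcal V\setminus\mathcal L$ is $(2F+1)$-reachable or contains an agent $i$ with $d_i(\mathcal L)\ge F+1$.

Equivalently, $\mathcal L\cup\{i:d_i(\mathcal L)\ge F+1\}$ is $(2F+1)$-percolating. In particular, every $(2F+1)$-percolating set is a TLF set.

### A. Problem Definition

The designer chooses a leader set $\mathcal L$, and the adversary then chooses a set $\mathcal A$ of misbehaving agents. The agents in $\mathcal N=\mathcal V\setminus(\mathcal L\cup\mathcal A)$ are *normal*.

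- Agents in $\mathcal L\setminus\mathcal A$ ignore their inputs and transmit a common reference signal, which is eventually constant.
- Agents in $\mathcal A$ transmit arbitrary values. This includes imitating a well-behaved agent.
- Normal agents run W-MSR. Among the received values strictly above its own, agent $i$ discards the $F$ largest, or all of them if there are fewer than $F$. It does the same with the smallest values strictly below its own. It then moves to a convex combination of its own value and the retained ones, with all weights at least a fixed $\alpha\in(0,1)$.

As in [2], $\mathcal A$ is *$F$-local* if $d_i(\mathcal A)\le F$ for every $i\in\mathcal N$. No constraint is imposed at leaders. Our lower bounds use this convention.

**Definition 3.** The set $\mathcal L$ is *effective* if all normal agents converge to the final reference value, for every $F$-local $\mathcal A$, every behavior of $\mathcal A$, and all initial states, weights and references. It is *effective under trust* if this holds for every $F$-local $\mathcal A$ disjoint from $\mathcal L$.

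Let $\ell_u(\mathcal D)$ and $\ell_t(\mathcal D)$ be the least sizes of such sets. Both exist, since $\mathcal L=\mathcal V$ qualifies. We study these numbers and the worst-case fractions
$$\beta_u(r,F)=\limsup_{n\to\infty}\max_{\mathcal D}\frac{\ell_u(\mathcal D)}{n},\qquad 
\beta_t(r,F)=\limsup_{n\to\infty}\max_{\mathcal D}\frac{\ell_t(\mathcal D)}{n},$$
where the maxima range over $r$-robust digraphs on $n$ agents.

Four lemmas are used throughout. The first two are known [2], [4], and we include short proofs for completeness.

**Lemma 1.** *A $(2F+1)$-percolating set is effective. A TLF set is effective under trust.*

*Proof.* Fix an admissible $\mathcal A$. In either case the percolation order lists the normal agents so that each has at least $F+1$ in-neighbors among $\mathcal L\setminus\mathcal A$ and the earlier normal agents.

Shift the final reference to $0$, and consider only times after it has become constant. Let $M[t]$ be the maximum of $0$ and the normal states. A normal agent receives at most $F$ values above $M[t]$ and discards them all. Thus $M[t]$ is nonincreasing.

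Fix $t_0$ and put $M=M[t_0]$. We show by induction on $u$ that the $j$th normal agent has value at most $(1-\alpha^u)M$ at time $t_0+u$ whenever $u\ge j$. At time $t_0+u-1$, it has $F+1$ in-neighbors with values at most $b=(1-\alpha^{u-1})M$. Either its own value is at most $b$, or it retains one of these values. Its next value is therefore at most $\alpha b+(1-\alpha)M=(1-\alpha^u)M$.

It follows that $M[t_0+n]\le(1-\alpha^n)M[t_0]$, so $M[t]\to0$. The minimum is treated symmetrically. ∎

**Lemma 2.** *Let $\mathcal A$ be $F$-local. If a nonempty $T\subseteq\mathcal N$ satisfies $d_i(\mathcal V\setminus(T\cup\mathcal A))\le F$ for all $i\in T$, then $\mathcal A$ can prevent tracking.*

*Proof.* Let the reference be $1$, let $T$ start at $0$, and let $\mathcal A$ always send $0$. At each step, each agent of $T$ receives at most $F$ nonzero values and discards them all. ∎

**Lemma 3.** *A digraph is $r$-robust if and only if, for every $S\subseteq \mathcal V$, at least one of $S$ and $\mathcal V\setminus S$ $r$-percolates. For $r\ge2$, every in-degree of an $r$-robust digraph is at least $r$.*

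*Proof.* If neither set percolates, the complements of their closures are disjoint, nonempty and not $r$-reachable. Conversely, let $T_1,T_2$ be disjoint, nonempty and not $r$-reachable. Then $\mathcal V\setminus T_1$ and $\mathcal V\setminus T_2\supseteq T_1$ are proper $r$-closed sets. So neither $T_1$ nor its complement percolates.

For the last assertion, which is from [1], note that $\mathcal V\setminus\{i\}$ is not $2$-reachable. Hence $\{i\}$ must be $r$-reachable. ∎

For $r\ge2$ set
$$\varepsilon_r=\sqrt{(\ln r)/r},\qquad s=3r\varepsilon_r .$$
Fix an absolute constant $r_0\ge10$ such that $s\le r/10$ for all $r\ge r_0$. Bounds with error $O(\varepsilon_r)n$ are trivial for $2\le r<r_0$, so we assume $r\ge r_0$ when proving them.

**Lemma 4.** *Let $r\ge r_0$, and let $Y$ be a sum of independent $\{0,1\}$-valued variables, possibly constant, with $\mathbb EY=\mu$.*

*(a) If $0\le k\le r$ and $\mu\ge k+s$, then $\Pr(Y\le k)\le 1/r$.*

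*(b) If $\mu\le r-1-s$, then $\mathbb E(Y-r+1)_+\le 1/r$.*

*Proof.* For (a), Chernoff's inequality [10] gives
$$\Pr(Y\le k)\le e^{-(\mu-k)^2/(2\mu)}\le e^{-s^2/(2(k+s))}\le e^{-s^2/(4r)}=r^{-9/4}.$$
For (b), put $\eta=s/(2r)\le1$. We have $x_+\le e^{\eta x}/\eta$ and $\mathbb Ee^{\eta(Y-\mu)}\le e^{\mu(e^\eta-1-\eta)}\le e^{r\eta^2}$. Therefore
$$\mathbb E(Y-r+1)_+\le \mathbb E(Y-\mu-s)_+\le\eta^{-1}e^{r\eta^2-\eta s}=\frac{2r}{s}\,r^{-9/4}\le\frac1r. \qquad ∎$$

### B. Insufficiency of $2F$- and $(F+1,F+1)$-Robustness

Below robustness $2F+1$, almost every agent may have to be a leader unless leaders are trusted. Recall from [1] that a digraph is *$(F+1,F+1)$-robust* if the following holds for all disjoint nonempty $S_1,S_2$. Writing $X_j=\{i\in S_j:d_i(\mathcal V\setminus S_j)\ge F+1\}$, we have $X_1=S_1$, or $X_2=S_2$, or $|X_1|+|X_2|\ge F+1$.

**Proposition 1.** *For each $n\ge4F+1$ there is an undirected graph on $n$ agents that is both $2F$-robust and $(F+1,F+1)$-robust and has $\ell_u\ge n-4F-1$.*

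*Proof.* Take a clique $K$ of $4F+1$ agents and a subset $H\subset K$ of size $2F$. Join each remaining agent exactly to $H$. If one of these agents $i$ is not a leader, apply Lemma 2 with $T=\{i\}$ and with $\mathcal A$ equal to half of $H$. This proves the bound on $\ell_u$.

Let $S_1,S_2$ be disjoint and nonempty. If one of them misses $K$, all its members have $2F\ge F+1$ outside neighbors, and both robustness conditions hold. Otherwise we may assume $1\le|S_1\cap K|\le2F$. Each member of $S_1\cap K$ then has at least $2F+1$ outside neighbors, which proves $2F$-robustness.

The second condition can now fail only if $|S_1\cap K|\le F$ and some $i\in S_1\setminus K$ lies outside $X_1$. In that case $S_1\cap K$ consists of exactly $F$ members of $H$, so $|X_1|\ge F$. If $|S_2\cap K|\le3F$, then $S_2\cap K\subseteq X_2$. Otherwise $S_2$ contains the other half of $H$, whose members are adjacent to $i$ and to all of $S_1\cap K$. Either way $|X_2|\ge1$. ∎

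**Proposition 2.** *If $r\le F$, then $\beta_t(r,F)=1$. If $F<r\le2F$, then*
$$\frac{F+1}{r+1}\le\beta_t(r,F)\le\frac Fr+O(\varepsilon_r).$$

*Proof.* Let agents $1,\dots,2r-1$ form a clique, and let each $i\ge2r$ have in-neighbors $i-r,\dots,i-1$. A nonempty set that misses the clique is $r$-reachable through its least element. If two disjoint sets both meet the clique, one of them contains at most $r-1$ clique agents and is $r$-reachable. The digraph is therefore $r$-robust.

Let $\mathcal L$ be effective under trust. If $r\le F$, Lemma 2 with $\mathcal A=\emptyset$ forces every $i\ge2r$ into $\mathcal L$.

Suppose $F<r\le2F$. Every non-leader $i\ge2r$ has $d_i(\mathcal L)\ge F+1$. Otherwise we could corrupt $r-F\le F$ of its non-leader in-neighbors and apply Lemma 2 to $\{i\}$. Now scan downward from $n$ while the current index is at least $2r$. Remove the current agent alone if it is a leader, and together with its $r$ predecessors otherwise. In each removed block, at least a fraction $(F+1)/(r+1)$ of the agents are leaders. Hence $|\mathcal L|\ge\frac{F+1}{r+1}(n-2r+1)$.

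For the upper bound, take any $r$-robust digraph. Select each agent independently with probability $\min\{1,(F+s)/r\}$, and add every agent with at most $F$ selected in-neighbors. The result is a TLF set. By Lemmas 3 and 4(a), its expected size is at most $(F+s+1)n/r$. ∎

## III. Leader Selection in Robust Networks

From now on $r\ge2F+1$.

### A. Leader Selection Without Trusted Agents

We first show that an $r$-percolating set can be thinned when the threshold is lowered. The proof uses the standard method of sampling and alteration [10].

**Lemma 5.** *Let $\mathcal D$ be $r$-robust with $r\ge\max(r_0,2F+1)$, and let $R$ $r$-percolate. Then there exist*

*(a) a $(2F+1)$-percolating set of size at most $\frac{2F+s}{r}|R|+\frac nr$;*

*(b) a TLF set of size at most $\frac{F+s}{r-F}|R|+\frac nr$.*

*Proof.* List $\mathcal V\setminus R$ in an order in which its agents join $\mathrm{cl}_r(R)$, and then list $R$ arbitrarily. Let $a_i$ count the in-neighbors of $i$ that lie in $\mathcal V\setminus R$ and precede $i$. Then
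$$a_i+d_i(R)\ge r\quad\text{for all } i. \tag{1}$$
For $i\notin R$ this holds by the choice of order. For $i\in R$ the left side is the in-degree of $i$, and Lemma 3 applies.

Let $p$ be the coefficient of $|R|$ in the claimed bound. If $p\ge1$, take $R$ itself. Otherwise form $S$ by selecting each member of $R$ independently with probability $p$.

(a) Call $i$ deficient if $a_i+d_i(S)\le2F$. By (1), the left side has mean at least $pr=2F+s$. So $i$ is deficient with probability at most $1/r$. Let $\mathcal L$ consist of $S$ and the deficient agents, so that $\mathbb E|\mathcal L|\le p|R|+n/r$. Each agent outside $\mathcal L$ has at least $2F+1$ in-neighbors that are earlier or in $S$. Thus $\mathcal L$ is $(2F+1)$-percolating.

(b) Call $i$ deficient if $(a_i-F)_++d_i(S)\le F$. By (1), the left side has mean at least $p(r-F)=F+s$. Define $\mathcal L$ as before, with the same bound on its expected size. Consider $i\notin\mathcal L$. If $a_i\le F$, then $d_i(\mathcal L)\ge F+1$. If $a_i>F$, then $a_i+d_i(S)\ge2F+1$. Induction along the order shows that $\mathcal L$ is a TLF set. ∎

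**Theorem 1.** *Let $\mathcal D$ be an $r$-robust digraph with $r\ge2F+1$. Then $\mathcal D$ is strongly $(2F+1)$-robust with respect to a set of size at most*
$$\min\Big\{\Big\lceil\frac n2\Big\rceil,\ \Big(\frac Fr+O(\varepsilon_r)\Big)n\Big\}.$$
*In particular, $\ell_u(\mathcal D)$ obeys this bound.*

*Proof.* Split $\mathcal V$ into two parts of size at most $\lceil n/2\rceil$. By Lemma 3 one of them, $R$, is $r$-percolating. This gives the first bound. Lemma 5(a) applied to $R$ gives the second, since $n>r$. The statement about $\ell_u$ follows from Lemma 1. ∎

### B. Leader Selection With Trusted Agents

Trusted leaders offer a second way to use a percolating set. If each of its members has $2F+1$ neighbors inside the set, then half of the set can directly lead the other half. We therefore look for such a set containing about two thirds of the agents. If it percolates, we use half of it. If it does not, we use its complement.

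**Theorem 2.** *Every undirected $(2F+1)$-robust graph $\mathcal G$ on $n$ agents has a TLF set of size at most $\lceil n/3\rceil$, and such a set can be found in deterministic polynomial time. In particular, $\ell_t(\mathcal G)\le\lceil n/3\rceil$.*

*Proof.* Put $r=2F+1$ and $k=\lceil n/3\rceil$. Start with any set $U$ of $n-k$ agents. Exchange a member for a non-member as long as this increases the number of edges inside $U$. This stops after at most $\binom n2$ exchanges.

If $U$ is $r$-closed, it does not $r$-percolate. By Lemma 3, its complement is then a TLF set of size $k$.

Otherwise choose $w\notin U$ with $d_w(U)\ge r$, and put $U'=U\cup\{w\}$. For each $u\in U$, the set $U'\setminus\{u\}$ spans no more edges than $U'\setminus\{w\}$. Consequently
$$d_u(U')\ge d_w(U')\ge2F+1\quad\text{for all }u\in U'. \tag{2}$$
If $\mathcal V\setminus U'$ is $r$-percolating, it is a TLF set of size $k-1$. If not, then $U'$ is $r$-percolating by Lemma 3.

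In this last case, split $U'$ into two parts. Move single agents across as long as this increases the number of edges between the parts. When no such move remains, each agent has at least half of its neighbors in $U'$ in the opposite part. By (2), that is at least $F+1$ neighbors. Let $\mathcal L$ be the smaller part. Then
$$U'\subseteq\mathcal L\cup\{i:d_i(\mathcal L)\ge F+1\},$$
so $\mathcal L$ is a TLF set. Since $n\le3k$, its size is at most $\lfloor(n-k+1)/2\rfloor\le k$.

The second search also takes at most $\binom n2$ moves, and closures can be computed in polynomial time. ∎

Both searches rely on the symmetry of edges. For digraphs we replace the first by a fractional equilibrium, which is an instance of the Hartman–Stampacchia theorem [11], and the second by sampling.

**Lemma 6.** *For every digraph and every real $m\in(0,n)$, there are $f\in[0,1]^{\mathcal V}$ with $\sum_if_i=m$ and $\theta\in\mathbb R$ such that*
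$$f_i>0\ \Rightarrow\ d_i(f)\ge\theta,\qquad f_i<1\ \Rightarrow\ d_i(f)\le\theta .$$

*Proof.* Let $K=\{f\in[0,1]^{\mathcal V}:\sum_i f_i=m\}$, let $\Pi$ be the Euclidean projection onto $K$, and write $d(f)=(d_i(f))_i$. By Brouwer's theorem, the map $f\mapsto\Pi(f+d(f))$ has a fixed point $f\in K$. It satisfies $\langle d(f),g-f\rangle\le0$ for all $g\in K$.

If $f_i>0$ and $f_j<1$, moving a little mass from $i$ to $j$ shows that $d_j(f)\le d_i(f)$. Take $\theta=\max\{d_j(f):f_j<1\}$. ∎

**Theorem 3.** *Every $r$-robust digraph $\mathcal D$ with $r\ge2F+1$ has a TLF set of size at most*
$$\Big(\frac{F}{2r-F}+O(\varepsilon_r)\Big)n .$$
*In particular, $\ell_t(\mathcal D)$ obeys this bound.*

*Proof.* Put $m=rn/(2r-F)$. It suffices to find an $r$-percolating set $R$ with
$$|R|\le n-m+\frac nr=\Big(\frac{r-F}{2r-F}+\frac1r\Big)n. \tag{3}$$
Indeed, since $r-F\ge r/2$, Lemma 5(b) then gives the claimed bound. We will either find such a set or construct a TLF set directly. Take $f$ and $\theta$ from Lemma 6.

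*Case 1: $\theta\ge r-1-s$.* Let $U=\{i:f_i>0\}$, so that $|U|\ge m$. If $\mathcal V\setminus U$ is $r$-percolating, it satisfies (3). Otherwise $U$ is $r$-percolating by Lemma 3. Put
$$q=\frac{F+s}{r-1-s}=\frac Fr+O(\varepsilon_r).$$
We have $q\le1$ because $F<r/2$, $s\le r/10$ and $r\ge10$.

Form $S$ by selecting each agent $i$ independently with probability $qf_i$. For $i\in U$,
$$\mathbb E\,d_i(S)=q\,d_i(f)\ge F+s.$$
Let $\mathcal L$ consist of $S$ and those $i\in U$ with $d_i(S)\le F$. Every agent of $U\setminus\mathcal L$ has at least $F+1$ in-neighbors in $\mathcal L$, so $\mathcal L$ is a TLF set. By Lemma 4(a),
$$\mathbb E|\mathcal L|\le qm+\frac nr=\Big(\frac F{2r-F}+O(\varepsilon_r)\Big)n .$$

*Case 2: $\theta<r-1-s$.* The set $P=\{i:f_i<1\}$ is nonempty because $m<n$. Form $S$ by selecting each $i$ independently with probability $f_i$. Thus $S\supseteq\mathcal V\setminus P$.

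For $i\in P$ we have $d_i(\mathcal V\setminus P)\le d_i(f)<r-1$. We can therefore mark $(d_i(S)-r+1)_+$ in-neighbors of $i$ that lie in $S\cap P$. Do this for every $i\in P$, and let $Z$ be the set of unmarked members of $S$.

Every $i\in P$ now has $d_i(Z)\le r-1$, and every agent outside $Z$ belongs to $P$. Hence $Z$ is $r$-closed. Moreover $Z\ne\mathcal V$, because the agents of $P$ have in-degree at least $r$. By Lemma 3, $R=\mathcal V\setminus Z$ is $r$-percolating. Lemma 4(b) gives $\mathbb E|Z|\ge m-n/r$, so some outcome satisfies (3). ∎

## IV. Lower Bounds from Expander Graphs

We use the following consequence of [12, Theorem 2]. For each $\Delta\ge3$ and all sufficiently large $h$, there is a $\Delta$-regular graph $X$ on $\nu=(\Delta+1)h$ vertices with two properties:

- Its vertices form $\Delta+1$ classes of size $h$, and each vertex has exactly one neighbor in every class other than its own.
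- All adjacency eigenvalues except the largest have absolute value at most $2\sqrt\Delta$.

A random $h$-lift of $K_{\Delta+1}$ has these properties with probability tending to one. Its old eigenvalues are $\Delta$ and $-1$, and its new ones have absolute value at most $2\sqrt{\Delta-1}+o(1)$.

Let $e(S,T)$ count the ordered pairs of adjacent vertices in $S\times T$. Two standard spectral facts are needed [13]. First, the mixing lemma gives, in $X$,
$$e(S,T)\le\frac{\Delta|S||T|}{\nu}+2\sqrt{\Delta|S||T|}. \tag{4}$$
Second, in a $d$-regular graph whose second largest eigenvalue is at most $\lambda$, every set $T$ containing at most half of the vertices satisfies
$$e(T,T^c)\ge\frac{d-\lambda}{2}\,|T|. \tag{5}$$

The next lemma is a spectral form of the familiar fact that small sets spread little in sparse expanders (compare [9]). Put $\delta=\Delta^{-1/3}$.

**Lemma 7.** *Let $k\ge1$. If a vertex set $S$ of $X$ has $|S|\le(k/\Delta-3\delta)\nu$, then $|\mathrm{cl}_{k+1}(S)|<|S|+\delta\nu$.*

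*Proof.* Suppose not, and let $T$ consist of the first $t=\lceil\delta\nu\rceil$ vertices added to $S$. Then $e(T,S\cup T)\ge(k+1)t$. Applying (4) and dividing by $t$ gives
$$k+1\le\frac{\Delta(|S|+t)}{\nu}+2\sqrt{\frac{\Delta\nu}{t}}\le k-2\delta\Delta+\frac\Delta\nu+2\sqrt{\frac\Delta\delta}=k+\frac\Delta\nu .$$
This contradicts $\nu>\Delta$. ∎

In the next theorem, a *protocol* is any deterministic algorithm in which agents communicate along edges and only leaders are given the reference. Agents may know the graph and the leader set, use unlimited memory, and relay arbitrary messages. The adversary remains $F$-local in the sense of Section II-A.

**Theorem 4.** *For $r\ge2F+1$ there are arbitrarily large undirected $r$-robust graphs with*
$$\ell_u\ge\Big(\frac Fr-O(r^{-1/3})\Big)n .$$
*The same bound holds if W-MSR is replaced by any protocol.*

*Proof.* Let $\Delta$ be the least positive integer with $\Delta-2\sqrt\Delta\ge2r$, so that $\Delta=2r+O(\sqrt r)$. Take the graph $X$, with $n=\nu$. By (5), every nonempty set of size at most $n/2$ is $r$-reachable. Thus $X$ is $r$-robust.

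Put $\sigma=F/\Delta-3\delta$. Then $2\sigma=F/r-O(r^{-1/3})$, and we may assume $\sigma>0$. Suppose $|\mathcal L|\le2\lfloor\sigma n\rfloor$. Partition $\mathcal L$ into sets $\mathcal L_0,\mathcal L_1$ of size at most $\sigma n$, and let $Z_j=\mathrm{cl}_{F+1}(\mathcal L_j)$. Lemma 7 gives $|Z_j|<Fn/\Delta<n/2$, so some agent $i$ lies outside $Z_0\cup Z_1$.

We apply a standard indistinguishability argument (compare [14]). Consider the execution in which $\mathcal L_0$ acts as leaders with reference $0$, $\mathcal L_1$ acts as leaders with reference $1$, and all other agents follow the protocol.

This is a legal execution with reference $1$ and $\mathcal A=Z_0\setminus\mathcal L_1$. Indeed, every normal agent then lies outside the $(F+1)$-closed set $Z_0$, so $\mathcal A$ is $F$-local. By symmetry, it is also a legal execution with reference $0$ and $\mathcal A=Z_1\setminus\mathcal L_0$. Agent $i$ is normal in both cases and cannot converge to both references. Hence more than $2\lfloor\sigma n\rfloor$ leaders are needed. ∎

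For trusted leaders we build a graph in which every agent of a large set has exactly $F$ neighbors outside that set. These edges count fully toward robustness. Yet the adversary can corrupt all non-leaders outside the set at once.

**Theorem 5.** *For $r\ge2F+1$ there are arbitrarily large undirected $r$-robust graphs with*
$$\ell_t\ge\Big(\frac F{2r-F}-O(r^{-1/3})\Big)n .$$

*Proof.* Let $\Delta$ be the least positive integer with $\Delta-2\sqrt\Delta\ge2r-F$. Then $\Delta=2r-F+O(\sqrt r)$ and $\Delta>3F$. Put
$$\sigma=\frac{F-1}{\Delta}-3\delta=\frac F{2r-F}-O(r^{-1/3}).$$
If $\sigma\le0$ the bound is vacuous, and large complete graphs will do. Assume $\sigma>0$, so that $F\ge2$.

*Construction.* Take $X$ with $h$ a large multiple of $2r$. Let $C$ be the union of $F-1$ classes, and let $B$ be the union of the others. Divide $B$ into $2r$ blocks of equal size $b$. For large $h$ we have $b\ge r^2$ and $|C|\ge r$.

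Add a set $H$ of $2r$ new agents, one for each block. Join each of them to its block and to all of $C$. The resulting graph $\mathcal G$ has $n=\nu+2r$ agents and satisfies
$$d_i(C\cup H)=F\quad\text{for all }i\in B. \tag{6}$$

*Robustness.* By Lemma 3 it suffices to show that every $S$ with $|S\cap B|\ge|B|/2=rb$ is $r$-percolating. Let $W=\mathrm{cl}_r(S)$.

At least $r$ blocks contain $r$ or more members of $S$, since otherwise
$$|S\cap B|\le(r-1)b+(r+1)(r-1)<rb .$$
Thus $W$ contains $r$ agents of $H$. It therefore contains all of $C$, and then all of $H$.

Suppose that $T=B\setminus W$ is nonempty, and note that $|T|\le|B|/2$. The graph induced on $B$ is regular of degree $\Delta-F+1$. By Cauchy interlacing, its second largest eigenvalue is at most $2\sqrt\Delta$. By (5), some $i\in T$ has at least
$$\tfrac12\big(\Delta-F+1-2\sqrt\Delta\big)\ge r-F$$
neighbors in $B\cap W$. Together with (6) this gives $d_i(W)\ge r$, a contradiction. Hence $W=\mathcal V$.

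*The attack.* Suppose $|\mathcal L|\le\sigma\nu$, and let $\mathcal A=(C\cup H)\setminus\mathcal L$. All normal agents lie in $B$, so $\mathcal A$ is $F$-local by (6).

Let $Z=\mathrm{cl}_F(\mathcal L\setminus H)$, where the closure is taken in $X$. Lemma 7 with $k=F-1$ gives $|Z|<\nu/3$. Since $|B|>2\nu/3$, the set $T=B\setminus Z$ is nonempty. It consists of normal agents.

Let $i\in T$. A neighbor of $i$ outside $T\cup\mathcal A$ lies in $B\cap Z$, in $C\cap\mathcal L\subseteq Z$, or in $H$. Agent $i$ has at most $F-1$ neighbors in $Z$ and exactly one in $H$. By Lemma 2, tracking fails. Hence $\ell_t(\mathcal G)>\sigma(n-2r)$, which proves the theorem for large $h$. ∎

## V. Summary and Examples

Propositions 1 and 2 and Theorems 1, 3, 4 and 5 together cover every level of robustness.

**Corollary 1.** *For all positive integers $r$ and $F$, the worst-case leader fractions are as follows.*

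| Range | $\beta_u(r,F)$ | $\beta_t(r,F)$ |
|---|---|---|
| $r\le F$ | $1$ | $1$ |
| $F<r\le2F$ | $1$ | $F/r+O(r^{-1/3})$ |
| $r\ge2F+1$ | $F/r+O(r^{-1/3})$ | $F/(2r-F)+O(r^{-1/3})$ |

*The last row also holds when only undirected graphs are allowed.*

The errors are additive, so the table identifies the leading term whenever $F/r^{2/3}\to\infty$. For large $F$, the single step from $r=2F$ to $r=2F+1$ lowers the untrusted fraction from $1$ to about $1/2$. It lowers the trusted fraction from about $1/2$ to about $1/3$.

Our upper bounds use only the sufficient conditions of [2], whereas the lower bounds exhibit actual attacks. Selecting leaders by an exact criterion therefore cannot improve the worst-case fractions beyond the error term.

As a first example, $K_{4F+1}$ is $(2F+1)$-robust. Lemmas 1 and 2 give $\ell_u=2F+1=\lceil n/2\rceil$ and $\ell_t=F+1$. Thus the first bound of Theorem 1 is attained for every $F$, and $K_5$ attains the bound of Theorem 2.

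As a second example, consider any undirected $\Delta$-regular $r$-robust graph with $r\ge2F+1$. Stiebitz [15] proved that a graph of minimum degree at least $2a+1$ splits into two nonempty parts, each inducing minimum degree at least $a$. If $\Delta\le2r-3$, taking $a=\Delta-r+1$ would give two parts neither of which is $r$-reachable. Hence $\Delta\ge2r-2$. Sampling as in Proposition 2, with probability $(F+s)/(2r-2)$, now gives
$$\ell_t\le\Big(\frac F{2r}+O(\varepsilon_r)\Big)n.$$
At $r=2F+1$ and for large $F$, regular undirected networks therefore need at most about a quarter of their agents as trusted leaders. The unequal degrees in Theorem 5 are necessary to reach one third.

## VI. Conclusion

We determined, up to an additive $O(r^{-1/3})$, the worst-case fraction of leaders that large $r$-robust networks need for resilient tracking under W-MSR. At $r=2F+1$, the fractions tend to one half without trust and one third with trust as $F\to\infty$.

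The exact fractions for small $F$ remain open. It is also open whether the exact bound $\lceil n/3\rceil$ and the polynomial-time selection of Theorem 2 extend to digraphs.
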